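\documentclass[review]{elsarticle}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Reduce}{Reduce}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Network}{Network}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Approximation Scheme for\\
Deadlines in Hierarchical Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a plan built by sequential and parallel composition from tasks with
independent, finitely supported durations, Cohen, Shimony and Weiss showed how
to approximate its probability of meeting any deadline, with one-sided additive
error $\varepsilon$, in deterministic time polynomial in the input size and in
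$1/\varepsilon$. We give a short proof of this theorem. It uses one lemma, which
treats both kinds of composition alike: changing the distribution of one task
moves the probability of meeting the deadline by no more than it moves the
distribution function of that task. The algorithm rounds every intermediate
distribution function up to the same grid. For a plan with $N$ nodes whose tasks
each take fewer than $N/\varepsilon$ values, it uses
$O((N^3/\varepsilon^2)\log(N/\varepsilon))$ arithmetic operations, a factor of
$N^2$ below the original bound. We also derive the original guarantees for the
original algorithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Hierarchical planners describe a plan by a tree. Each leaf is a primitive task,
and each internal node runs its children either one after another or
concurrently. When task times are uncertain, one wants to know how likely the
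plan is to finish by a deadline. Computing this probability exactly is NP-hard,
even for independent tasks run in a single sequence~\cite{mohring}.

Cohen, Shimony and Weiss~\cite{csw-ijcai,csw} proved that, for independent task
times with finite supports, the probability has a deterministic approximation
scheme. The error is additive, one-sided, and at most $\varepsilon$ for all
deadlines at once. For a tree with $N$ nodes and supports of size at most $M$,
they obtain time $O((N^5/\varepsilon^2)\log(N^3/\varepsilon^2))$ and memory
$O(N^3/\varepsilon^2)$ when $\varepsilon\le 1/(N(N^2+1))$ and $M<N/\varepsilon$,
and polynomial bounds otherwise~\cite[Theorems~3 and~4]{csw}.

Their proof follows the error from the leaves to the root. It needs one
calculation for sums and another for maxima. The latter leaves a higher-order
term, which is controlled by asking for extra accuracy below parallel nodes. An
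induction then divides the error budget among the subtrees according to their
sizes, degrees and types.

Our contribution is a proof that needs none of these steps. We regard the
computation as a series of edits that shrink the plan to a single task, and we
follow one number: the probability that the \emph{whole current plan} meets the
deadline. Exact edits leave this number unchanged. An approximate edit affects
only one leaf, and once the other leaves are fixed, the deadline of the plan is
just a deadline for that leaf. So the errors of the edits add up, whatever the
shape of the tree (Section~\ref{sec:lemma}).

This gives the approximation scheme for all $0<\varepsilon<1$ and all $M$, with
better time and memory bounds (Section~\ref{sec:trees}). The theorems
of~\cite{csw} are stated for a particular algorithm, so we also prove them in
that form (Section~\ref{sec:original}). No outside result is used. The
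ingredients, namely series-parallel reduction, directed rounding, and replacing
one variable at a time, are all known, and Section~\ref{sec:related} gives their
sources.

\section{Problem statement}\label{sec:problem}

We use the model and notation of~\cite{csw}. A \emph{task tree} $\tau$ is a
rooted tree whose leaves carry independent real random variables with finite
supports, each given as a list of values and probabilities. The duration $X_v$
of an internal node $v$ is the sum of the durations of its children if $v$ is a
\emph{sequence} node, and their maximum if $v$ is a \emph{parallel} node. The
duration of the root is the \emph{makespan} $X_\tau$. We write
$F_X(t)=P(X\le t)$ for the cumulative distribution function (CDF) of $X$.

\begin{definition}
We write $X'\succeq_\delta X$ if $0\le F_{X'}(t)-F_X(t)\le\delta$ for every
real $t$.
\end{definition}

The input is a number $0<\varepsilon<1$ and a task tree $\tau$ with $N\ge2$
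nodes whose leaves take at most $M$ values each. The goal is to compute the
distribution of some $X'\succeq_\varepsilon X_\tau$. Then $F_{X'}(T)$
overestimates the probability of meeting any deadline $T$ by at most
$\varepsilon$. As in~\cite{csw}, time counts arithmetic operations and
comparisons, and memory counts stored numbers.

Sum and maximum are associative. We can therefore replace a node with $d\ge2$
children by a chain of $d-1$ binary nodes of the same type, and a node with one
child by that child. This \emph{binary form} of $\tau$ has the same leaves, the
same makespan, and fewer than $2N$ nodes.

\section{Sequence and parallel nodes}\label{sec:lemma}

We edit a binary task tree in two ways. Each edit produces another task tree,
whose leaves are again taken to be independent.
\begin{itemize}
\item A \emph{merge} takes a node $v$ whose two children are leaves, deletes the
children, and makes $v$ a leaf that carries the exact distribution of $X_v$.
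\item A \emph{replacement of cost $\delta$} changes the variable $X$ at one leaf
to some $X'\succeq_\delta X$.
\end{itemize}

\begin{lemma}\label{lem:edit}
If merges and replacements turn $\tau$ into $\tau'$, and the replacements have
total cost at most $\varepsilon$, then $X_{\tau'}\succeq_\varepsilon X_\tau$.
\end{lemma}

\begin{proof}
Fix $T$, and let $p$ be the probability that the makespan of the current tree is
at most $T$. A merge at $v$ does not change $p$, because the makespan depends on
the deleted leaves only through $X_v$, which is independent of the other leaves.

Now replace $X$ by $X'\succeq_\delta X$ at a leaf, and condition on the values
of all other leaves. The makespan is a nondecreasing function of the value of
this leaf. So, among the finitely many values of $X$ and $X'$, those that meet
the deadline are exactly those that are at most some threshold $t$. By
independence, the conditional probability of meeting the deadline changes by
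\[
F_{X'}(t)-F_X(t)\in[0,\delta].
\]
Averaging over the other leaves, $p$ changes by an amount in $[0,\delta]$. Its
total change over all edits therefore lies in $[0,\varepsilon]$.
\end{proof}

\section{Task trees: the approximation scheme}\label{sec:trees}

Merges alone would compute $X_\tau$ exactly, but the supports could grow
exponentially. To keep them small, we round the CDF up. For a positive integer
$k$, define $\Round(X,k)$ by
\[
F_{\Round(X,k)}(t)=\frac{\lceil k\,F_X(t)\rceil}{k}.
\]
The right-hand side is a right-continuous step function that rises from $0$ to
$1$ in jumps of at least $1/k$. Hence it is the CDF of a variable with at most
$k$ values. Rounding up adds less than $1/k$, so $\Round(X,k)\succeq_{1/k}X$.

\begin{algorithm}
\DontPrintSemicolon
\For{each node $v$ of the binary form of $\tau$, in postorder}{
  \lIf{$v$ is not a leaf}{merge at $v$}
  replace $X_v$ by $\Round(X_v,k)$\;
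}
\Return the distribution at the one remaining leaf\;
\caption{$\Reduce(\tau,k)$}
\label{alg:reduce}
\end{algorithm}

\begin{theorem}\label{th:accuracy}
Let $\tau$ be a task tree with $N$ nodes, let $0<\varepsilon<1$, and let
$k=\lceil 2N/\varepsilon\rceil$. Then
$\Reduce(\tau,k)\succeq_\varepsilon X_\tau$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:reduce} makes fewer than $2N$ replacements, each of cost
$1/k\le\varepsilon/(2N)$. Apply Lemma~\ref{lem:edit}.
\end{proof}

\begin{theorem}\label{th:cost}
In the setting of Theorem~\ref{th:accuracy}, suppose that each leaf takes at most
$M$ values. Then $\Reduce(\tau,k)$ takes time
\[
O\bigl(NM\log M+(N^3/\varepsilon^2)\log(N/\varepsilon)\bigr)
\]
and needs $O(M+N^2/\varepsilon^2)$ memory besides the input.
\end{theorem}

\begin{proof}
To round a list, sort it by value and scan its cumulative probabilities. The
list has at most $M$ entries at an input leaf. At an internal node it has at
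most $k^2$ entries, one for each pair of values of the two rounded children. The
time is thus $O(NM\log M+Nk^2\log k)$. We store the list being processed and at
most $N$ rounded lists, which have at most $Nk\le k^2$ entries in all.
\end{proof}

This completes the proof of the approximation scheme. Under the assumption
$M<N/\varepsilon$ of~\cite{csw}, the time is
$O((N^3/\varepsilon^2)\log(N/\varepsilon))$ and the memory, including the input,
is $O(N^2/\varepsilon^2)$.

\begin{example}
Let $X_\tau=\max(X_a,X_b)+X_c$, where each leaf is uniform on $\{1,2\}$. Take
the deadline $T=3$ and the coarse grid $k=2$. The plan meets the deadline with
probability $p=5/8$, and rounding the three input leaves changes nothing.
Merging $a$ and $b$ gives a leaf whose CDF at $1,2$ is $(1/4,1)$. Rounding it to
$(1/2,1)$ raises $p$ to $3/4$. The last merge gives the CDF $(1/4,3/4,1)$ at
$2,3,4$. Rounding it to $(1/2,1,1)$ raises $p$ to $1$. The two increases, $1/8$
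and $1/4$, both lie in $[0,1/k]$.
\end{example}

\section{Task trees: the original algorithm}\label{sec:original}

We now apply Lemma~\ref{lem:edit} to the algorithm $\Network$ of~\cite{csw}.
This section is not needed for Theorems~\ref{th:accuracy} and~\ref{th:cost}.

In place of $\Round$, that algorithm uses an operator $\Trim(X,\delta)$, which
scans the support of $X$ from left to right and keeps the first point. Each
later point passes its mass to the last kept point, provided that the total
passed to that point remains at most $\delta$. Otherwise it is kept.

The CDF at $t$ grows by the mass moved from $(t,\infty)$ to $(-\infty,t]$. All
of this mass goes to a single kept point, so $\Trim(X,\delta)\succeq_\delta X$.
Consecutive kept points $z<z'$ satisfy $P(z<X\le z')>\delta$, so at most
$1+1/\delta$ points are kept.

For a node $v$ of the input tree, let $n_v$ be its number of children and
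$|\tau_v|$ the number of nodes in its subtree. $\Network(\tau,\varepsilon)$
gives the root the budget $\varepsilon$. A node $v$ with budget $\varepsilon_v$
gives each child $c$ the budget $\varepsilon_c=\varepsilon_v|\tau_c|/|\tau_v|$,
capped at $1/(n_v(|\tau_v|n_v+1))$ if $v$ is a parallel node. A leaf returns its
own distribution. A parallel node returns the exact distribution of the maximum
of its children's results. A sequence node adds its children's results one at a
time, and after each addition applies $\Trim$ with parameter
$\delta_v=\varepsilon_v/(n_v|\tau_v|)$.

\begin{theorem}\label{th:network}
For every task tree $\tau$ and every $0<\varepsilon<1$, we have
$\Network(\tau,\varepsilon)\succeq_\varepsilon X_\tau$.
\end{theorem}

\begin{proof}
A run is a series of merges and replacements on the binary form of $\tau$, with
each chain in the order in which the children are combined. The ratio
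$\varepsilon_v/|\tau_v|$ equals $\varepsilon/N$ at the root and never increases
from parent to child. So the replacements made for any one of the $N$ nodes cost
at most $n_v\delta_v\le\varepsilon/N$ in total. Apply Lemma~\ref{lem:edit}.
\end{proof}

\begin{theorem}\label{th:networkcost}
If $0<\varepsilon\le1/(N(N^2+1))$ and $M<N/\varepsilon$, then
$\Network(\tau,\varepsilon)$ can be computed in time
$O((N^5/\varepsilon^2)\log(N/\varepsilon))$ with $O(N^3/\varepsilon)$ memory.
\end{theorem}

\begin{proof}
Every cap is at least $\varepsilon$ and so has no effect. Hence
$\delta_v=\varepsilon/(n_vN)$. By induction, each partial or final result at a
node $v$, taken after trimming if $v$ is a sequence node, has at most
$|\tau_v|N/\varepsilon$ values. Indeed, a leaf has fewer than $N/\varepsilon$
values, a trimmed sum has at most $1+n_vN/\varepsilon$, and a maximum takes only
values of its arguments.

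Each of the fewer than $N$ merges thus combines two sorted lists of length at
most $L=N^2/\varepsilon$. The pairwise sums or maxima form at most $L$ sorted
rows. A heap with one entry per row outputs them in increasing order, in time
$O(L^2\log L)$ and memory $O(L)$. We combine equal values, and trim if required,
as they are output, so an untrimmed sum is never stored. The total time,
including sorting the leaves, is $O(NL^2\log L)$. The total memory is $O(NL)$.
\end{proof}

Theorems~\ref{th:network} and~\ref{th:networkcost} are Theorems~3 and~4
of~\cite{csw}, with the memory bound lowered by a factor of $1/\varepsilon$.

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:edit} takes the place of the error bounds for sums
\cite[Lemma~3 and Theorem~1]{csw}, the error bound for maxima
\cite[Lemma~4]{csw}, and the induction that combines them. It also shows that
the cap at parallel nodes can be dropped, since the proof of
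Theorem~\ref{th:network} does not use it. We have not revisited the other
results of~\cite{csw}, which concern refined error estimates, hardness, and
dependent tasks. We end with three remarks on Algorithm~\ref{alg:reduce}.

\paragraph{Lower bounds} If the ceiling in $\Round$ is changed to a floor, each
replacement changes $p$ by an amount in $[-1/k,0]$. The output $X'$ then
satisfies $X_\tau\succeq_\varepsilon X'$, within the same time and memory.

\paragraph{Bit complexity} Once the input leaves have been rounded, every
probability is a multiple of $1/k^2$. Every duration is a sum of at most $N$
input values. For rational input, the number of bit operations is therefore
polynomial in the input length and in $1/\varepsilon$.

\paragraph{Other kinds of nodes} Lemma~\ref{lem:edit} uses only the monotonicity
of sum and maximum. Theorems~\ref{th:accuracy} and~\ref{th:cost} thus hold for
binary trees with any operations that are nondecreasing in both arguments and
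take constant time. One example is the minimum, which models two alternatives
run concurrently until one finishes.

\section{Related work}\label{sec:related}

We review the work closest to ours and the origins of the ideas used above.

\paragraph{Deadlines in hierarchical plans} The theorem, the relation
$\succeq_\varepsilon$, and the strategy of alternating exact operations with
compression are taken from Cohen, Shimony and Weiss~\cite{csw-ijcai,csw}. Their
work also has a journal version~\cite{csw-aij}; our numbering and comparisons
refer to~\cite{csw}. Their closing discussion suggests letting $\Trim$ split the
mass of a point, as $\Round$ does. Later papers~\cite{cgw18,cw19,cgw22} find the
best compression of a single variable to a given support size.

\paragraph{Series-parallel reduction and rounding} Collapsing a stochastic
network by exact series and parallel steps is
classical~\cite{martin,dodin}. Representing a distribution by a fixed number of
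equally likely values, and rounding in a safe direction after each operation, is
the method of Williamson and Downs~\cite{wd}. The operator $\Round$ is an
instance of that method.

\paragraph{Replacing one variable at a time} This device goes back to
Lindeberg~\cite{lindeberg} and is also known as a hybrid argument. The proof
of~\cite[Lemma~3]{csw} uses it for a sum of two variables. The arguments closest
to ours concern knapsack constraints. Meka and Zuckerman~\cite{mz} use the
ordering of partial sums to approximate such a constraint by a narrow branching
program with small additive error. Gopalan, Klivans and Meka~\cite{gkm} round
such a program one layer at a time and bound the effect of each rounding on the
acceptance probability. Their scheme has relative error, as does that of Li and
Shi~\cite{lishi} for sums of independent integer variables.
Lemma~\ref{lem:edit} applies this style of reasoning to a whole task tree, where
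it removes the need to analyze the node types separately.

\end{document}
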